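# Exact SDN Controller Placement with Hop-Count Costs: A Dichotomy by Topology

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the edge controller placement problem of Qin, Poularakis, Iosifidis and Tassiulas, nodes pay to reach their controllers, and every pair of controllers pays a load-dependent cost to stay synchronized. Their exact method is intended for small networks. We determine the topologies on which an exact method can scale. Costs are fixed positive multiples of hop counts, while the eligible hosts, the synchronization weight and the distance to the cloud are inputs. For every fixed connected graph H, the problem on subdivisions of H is polynomial if each block of H consists of parallel paths between two nodes, and strongly NP-hard otherwise. In particular, it is polynomial on all connected networks with N nodes and at most N+1 links. It is strongly NP-hard with N+2 links, already on a ring with two bypass paths, where ordinary facility location is easy.**

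## I. Introduction

### A. Motivation

A software defined edge network can shorten its control loop by running controllers near the nodes they manage. These controllers must then exchange state. Qin et al. [1] measured this traffic and found a constant part for each pair of controllers, plus a part proportional to the sender's load. From these measurements they derived the *edge controller placement* (ECP) problem. They solve small instances by a mixed integer program. For large instances they approximate the cost savings, with a guarantee when the load-dependent coefficients are uniform.

Their evidence against a scalable exact method is that ECP contains facility location. This says little about sparse networks, such as the rings emulated in [1], because facility location is polynomial on series-parallel graphs [3] and on graphs of bounded treewidth [4]. On such networks, neither the usual algorithms nor the usual reductions apply to ECP:

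1) *Synchronization is all-to-all*: Controllers on opposite sides of a small separator still interact, pair by pair.
2) *Loads depend on the placement*: Moving a controller changes the loads of its neighbors, and therefore their traffic to every other controller.
3) *Instances have little freedom*: With hop-count costs and uniform demand, a reduction has no weights on nodes, links or pairs in which to encode another problem.

This leads to the question: *On which topologies can ECP be solved exactly in polynomial time?*

### B. Methodology and Contributions

We fix the branching pattern of the network and allow its links to be replaced by multi-hop paths. The answer is governed by pairs of links that face each other across a cycle. In a set of parallel paths, all such pairs can be visited in a single sweep. In any other block, suitable path lengths make the pairs form long chains, and these chains can carry the variables of a Max-Cut instance.

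For hop-count costs, we obtain the following results.

- *Exact Algorithm*. If every block consists of at most Δ parallel paths, ECP is solvable in time $N^{O(\Delta)}$. This covers trees, rings and trees of rings.
- *Matching Lower Bound*. For every fixed connected graph with a block of any other shape, ECP is strongly NP-hard on its subdivisions. It is also strongly NP-hard on parallel paths when their number is unbounded.
- *Sharp Threshold*. ECP is polynomial with at most $N+1$ links. With $N+2$ links it is strongly NP-hard, even at treewidth two and maximum degree three.

The lower bounds hold for any fixed positive traffic rates, including those measured in [1]. They use a restricted host set, a small synchronization weight, and a cloud distance much larger than the network diameter.

Section II gives the model. Sections III and IV contain the algorithm and the lower bounds, and Section V combines them. Sections VI and VII discuss earlier work and open cases. The longer proofs are in the appendices.

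## II. Modeling the Problem

The network is a connected simple graph $G=(\mathcal N,\mathcal E)$ with $N$ nodes and hop distance $h$. A cloud controller $c$ is always present, at a positive integer distance $D$ from every node. The operator chooses a placement $S$ from a host set $\mathcal N_h\subseteq\mathcal N$, and an assignment $\sigma:\mathcal N\to S\cup\{c\}$. The load of controller $m$ is $\ell_m=|\sigma^{-1}(m)|$.

As in [1, Sec. V], the assignment cost $d$ and the synchronization costs $w^{con}$ and $w^{dep}$ are fixed positive rational multiples of $h$. After division by the first multiple, the objective of [1] becomes

$$J(S,\sigma)=\sum_{n\in\mathcal N}h(n,\sigma(n))+\sum_{m,l\in S\cup\{c\}}(\mu+\lambda\ell_m)\,h(m,l),\qquad \mu=\eta\lambda. \tag{1}$$

Here $\lambda\ge0$ is a rescaling of the weight $\gamma$ of [1], and $\eta>0$ is a constant. The measured rates give $\eta=0.04579/0.00793$.

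An ECP instance is a tuple $(G,\mathcal N_h,\lambda,D)$ with $\lambda$ rational, and OPT is the minimum of (1). The experiments in [1] set $D$ to half the diameter, whereas we treat it as an input.

A *subdivision* of a graph replaces its links by paths. A *block* is a bridge or a maximal 2-connected subgraph. We write $[t]_a=\max(-a,\min(t,a))$.

*Definition 1:* A *bundle* consists of two nodes, its *poles*, joined by internally disjoint paths.

A bridge is a bundle with one path, and a ring is a bundle with two.

## III. Exact Algorithm

### A. A flow formulation

We first move the pairwise costs from nodes to links. Orient each link $e$ from $e^-$ to $e^+$, and define

$$\Theta(e,f)=h(e^+,f^+)-h(e^+,f^-)-h(e^-,f^+)+h(e^-,f^-). \tag{2}$$

The condition $\Theta(e,f)\neq0$ is the Djoković–Winkler relation of metric graph theory [5], [6]. For a flow $F$ on the links, let $\partial F(n)$ be the net inflow at $n$. Every function $\varphi$ on the nodes satisfies

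$$\sum_n\partial F(n)\varphi(n)=\sum_eF_e\big(\varphi(e^+)-\varphi(e^-)\big). \tag{3}$$

Fix a node $n_0$. Enumerate $k=|S|$ and the number $q$ of nodes not assigned to the cloud. Each node has three variables:

- $x_n\in\{0,1\}$ indicates a controller, and is zero outside $\mathcal N_h$;
- $v_n\in\{0,1\}$ indicates that $n$ is not assigned to the cloud;
- $\ell_n\in\{0,\dots,Nx_n\}$ is its load.

Each link has integer variables $F_e,K_e,Q_e\in[-N,N]$, subject to

$$\partial F=\ell-v,\qquad \partial K=x-k\mathbf 1_{n_0},\qquad \partial Q=\ell-q\mathbf 1_{n_0}. \tag{4}$$

We minimize

$$\begin{aligned}&\sum_e|F_e|+D\big(N-q+2\mu k+\lambda q+\lambda k(N-q)\big)\\&\quad+\sum_nh(n_0,n)\big((2\mu k+\lambda q)x_n+\lambda k\ell_n\big)+\sum_{e,f}(\mu K_e+\lambda Q_e)K_f\,\Theta(e,f).\end{aligned} \tag{5}$$

*Lemma 1:* The minimum of (5) subject to (4), over all $k$ and $q$, equals OPT.

*Proof:* Flows satisfying (4) exist exactly when $\sum x_n=k$ and $\sum\ell_n=\sum v_n=q$. By flow decomposition, the least value of $\sum_e|F_e|$ is the least cost of assigning the nodes with $v_n=1$ so that the loads are $\ell$. The term containing $D$ collects all costs that involve the cloud.

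The remaining cost is $\sum_{m,l\in\mathcal N}(\mu x_m+\lambda\ell_m)x_lh(m,l)$. Substitute $x=\partial K+k\mathbf 1_{n_0}$ and $\ell=\partial Q+q\mathbf 1_{n_0}$, apply (3) in both arguments, and use $h(n_0,n_0)=0$. This gives the second line of (5), for every feasible $K$ and $Q$. ∎

### B. Dynamic programming

Let $G^*$ be the graph on $\mathcal N$ in which the ends of $e$ and $f$ form a clique whenever $\Theta(e,f)\ne0$. It contains $G$, since $\Theta(e,e)=-2$. The appendix proves that bundles keep its treewidth small.

*Lemma 2:* If every block of $G$ is a bundle with at most $\Delta$ paths, a tree decomposition of $G^*$ with at most $12\Delta+2$ nodes per bag can be found in polynomial time.

*Theorem 1:* If every block of $G$ is a bundle with at most $\Delta$ paths, ECP with objective (1) can be solved with $N^{O(\Delta)}$ arithmetic operations.

*Proof:* Convert the decomposition of Lemma 2 into a nice tree decomposition with an empty root bag [7]. A state at a bag records:

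- the variables of its nodes;
- the variables of the links with both ends in the bag;
- for each of its nodes, the three net inflows along links already discarded.

When a node is forgotten, we pay all unpaid terms of (5) that involve it or its links, and we check (4) at that node. We then discard its remaining links and update the inflows at their other ends. The nodes involved in any term form a clique of $G^*$, so they are all present when the first of them is forgotten. At a join, the variables must agree, while the costs and recorded inflows are added.

The graph $G$ has treewidth at most two, so a bag spans $O(\Delta)$ of its links. Each recorded value has $O(N^2)$ possibilities. Hence there are $N^{O(\Delta)}$ states per bag, and Lemma 1 completes the proof. ∎

## IV. Lower Bounds

### A. Controllers as binary variables

We design the hard instances in a continuous network and then discretize them.

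*Definition 2:* A *layout* is a connected loopless multigraph $\Gamma$ with positive integer edge lengths, together with a nonempty set of disjoint *sites*. We regard $\Gamma$ as a continuous metric space with distance $\delta$. A coordinate identifies each edge with an interval whose ends are integers.

A site $s$ is a segment $[o_s-R_s,o_s+R_s]$ in the interior of an edge. Its center $o_s$, radius $R_s$ and *amplitude* $r_s$ are integers, with $1\le r_s<R_s$. The points $o_s\pm r_s$ are its *options*. The ends of the sites and the vertices of $\Gamma$ are *anchors*.

Any two of these options and anchors, except the two options of one site, must be at distance at least $g_0$, where

$$g_0^2/4\ \ge\ \max_s r_sR_s+2. \tag{6}$$

The intended placements use all anchors and one option $p_s=o_s+r_sz_s$ of each site, where $z_s\in\{-1,1\}$. Under nearest assignment, $p_s$ serves length $R_s$ for either sign. The sign does, however, transfer load between the two anchors of the site. The resulting interaction with another site $s'$ is

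$$T_{ss'}=R_s\,\delta(p_s,p_{s'})+\frac{r_sz_s}{2}\Big(\delta(o_s-R_s,p_{s'})-\delta(o_s+R_s,p_{s'})\Big). \tag{7}$$

Expand $\sum_{s\neq s'}T_{ss'}$, summed over ordered pairs, as a multilinear polynomial in $z$. Its part of degree exactly two is the *energy* $E(z)$.

The next lemma, whose proof is in the appendix, shows that ECP can minimize this energy. The linear terms are cancelled by moving the hosts slightly.

*Lemma 3:* Let $H$ be a connected graph whose nodes are partitioned into connected parts. Let $\Gamma$ be a layout on the multigraph obtained by contracting each part and keeping all links between different parts. In time polynomial in the size of $H$ and the total length of $\Gamma$, one can construct an ECP instance on a subdivision of $H$, and rationals $C_0$ and $C_1\ge1$, such that

$$\big|\mathrm{OPT}-C_0-C_1\min_zE(z)\big|\le C_1/2. \tag{8}$$

In this instance, $D$ and $1/\lambda$ are polynomially bounded integers.

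In our layouts, sites on the same edge satisfy $\delta(x,y)=|x-y|$. For them (7) is affine in $z$, so they contribute nothing to $E$. Sites on different edges interact as follows.

*Lemma 4:* Suppose that $\delta(x,y)=C-|x+y-\kappa|$ for all coordinates $x$ in $s$ and $y$ in $s'$, and that $r_{s'}\le R_s$. Define the *offset* $\chi=o_s+o_{s'}-\kappa$. The coefficient of $z_sz_{s'}$ in $T_{ss'}$ is

$$\begin{cases}r_sr_{s'}-R_s\min(r_s,r_{s'})&\text{if }\chi=0,\\ r_sr_{s'}&\text{if }r_s+r_{s'}\le|\chi|\le R_s-r_{s'},\\ 0&\text{if }|\chi|\ge R_s+r_{s'}.\end{cases} \tag{9}$$

*Proof:* Since $|t+R|-|t-R|=2[t]_R$, equation (7) becomes

$$T_{ss'}=R_sC-R_s|\chi+r_sz_s+r_{s'}z_{s'}|+r_sz_s\,[\chi+r_{s'}z_{s'}]_{R_s}.$$

In the first case, the absolute value equals $\max(r_s,r_{s'})+\min(r_s,r_{s'})z_sz_{s'}$. In the other two cases it is affine. The bracket equals $\chi+r_{s'}z_{s'}$ in the first two cases, and is constant in the third. ∎

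Call two sites *aligned* if their offset is zero. When radii are much larger than amplitudes, aligned sites strongly prefer equal signs. Sites in the second case of (9) weakly prefer opposite signs, and this preference comes entirely from the transfer of load.

### B. Encoding Max-Cut

Max-Cut is NP-hard on simple unweighted graphs [8]. Take an instance with vertices $1,\dots,\nu$, where $\nu\ge2$, and let $\mathrm{mc}$ be its optimum.

Introduce *columns* $\mathcal C=\{3i,3i+1:1\le i\le\nu\}$, and set $\rho=2\nu^3$. A *probe* is a triple $(a_t,w_t,r_t)$. We use the probe $(3i,1,\rho)$ for each vertex $i$, and the probe $(3i,3(j-i),1)$ for each edge $ij$ with $i<j$. Number the probes $t=1,\dots,\tau$. For $y\in\{-1,1\}^{\mathcal C}$, define

$$U(y)=\sum_{t=1}^{\tau}r_t\,y_{a_t}\sum_{b\in\mathcal C_t}y_b,\qquad \mathcal C_t=\{b\in\mathcal C:0<|b-a_t|\le w_t\}. \tag{10}$$

*Lemma 5:* $\min_yU(y)=-\rho\nu-2\,\mathrm{mc}$.

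*Proof:* The probe of vertex $i$ contributes $\rho\,y_{3i}y_{3i+1}$. All edge probes together contribute at most $\nu^3$ in absolute value. Therefore every minimizer has $y_{3i+1}=-y_{3i}$ for all $i$.

For such a vector, consider the probe of an edge $ij$. Its window $[3(2i-j),3j]$ contains the column $3j$ and otherwise only complete pairs, which cancel. Thus $\sum_{b\in\mathcal C_t}y_b=y_{3j}-y_{3i}$. The probe contributes $y_{3i}y_{3j}-1$, which is $-2$ if the edge is cut and $0$ otherwise. ∎

### C. Embedding in a fixed topology

The following structural fact, also proved in the appendix, reduces all remaining topologies to one case.

*Lemma 6:* Suppose that a connected graph $H$ has a block that is not a bundle. Then its nodes can be partitioned into connected parts $V_0,V_1,V_2$ with at least two links between $V_0$ and $V_1$, at least two between $V_0$ and $V_2$, and at least one between $V_1$ and $V_2$.

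*Theorem 2:* For every fixed rational $\eta>0$, ECP with objective (1) and inputs $(G,\mathcal N_h,\lambda,D)$ is strongly NP-hard on each of the following families:

(a) the subdivisions of any fixed connected graph $H$ having a block that is not a bundle;

(b) the subdivisions of the graphs $K_{2,p}$, with $p$ unbounded.

Unless P = NP, neither family admits a fully polynomial approximation scheme.

*Proof:* Set

$$R=200\rho\nu,\qquad \theta=100R\nu,\qquad L=2\theta(\tau+1).$$

We use two kinds of sites. A *column site* has radius $R$ and amplitude $1$. The site of probe $t$ has radius $(4w_t+2)R$ and amplitude $r_t$.

All radii are below $12R\nu<\theta/8$, and $0<4Rb<\theta/4$ for every $b\in\mathcal C$. The value $g_0=R/2$ satisfies (6), because $g_0^2/4=12.5\rho\nu R$ while $r_sR_s<12\rho\nu R$.

**Layout for (a).** Contract the parts of Lemma 6 to vertices $v_0,v_1,v_2$. Give each $v_1v_2$ edge length $2\theta$. Give each other edge length $2L$ and coordinates $[-L,L]$, with $-L$ at $v_0$. Choose two $v_0v_1$ edges $P_1,P_2$ and two $v_0v_2$ edges $P_3,P_4$.

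The coordinate, extended by the value $L$ on the $v_1v_2$ edges, is 1-Lipschitz. Hence $\delta(x,y)=|x-y|$ within each $P_i$. For points on different edges $P_i$ and $P_j$, compare the routes through $v_0$ with those that avoid it. This gives

$$\delta(x,y)=\min(2L+x+y,\ 2L-x-y+2\kappa)=2L+\kappa-|x+y-\kappa|, \tag{11}$$

where $\kappa=0$ for the pairs $\{P_1,P_2\}$ and $\{P_3,P_4\}$, and $\kappa=\theta$ for all other pairs.

For $1\le t\le\tau$ and $b\in\mathcal C$, let $u_{t,b}=2\theta t+4Rb$. Place four column sites $(t,b,1),\dots,(t,b,4)$ on $P_1,\dots,P_4$, with respective centers

$$u_{t,b},\qquad -u_{t,b},\qquad u_{t,b}+\theta,\qquad -u_{t,b}-\theta.$$

Place the site of probe $t$ on $P_3$, with center $\theta-u_{t,a_t}$. The probes occupy the negative half of $P_3$, and the column sites of $P_3$ occupy its positive half. All sites are at distance at least $2R$ from each other and from the vertices, and $R_s-r_s\ge R/2$. So this is a layout.

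The table lists all offsets. In it, $u$ and $u'$ are the values $u_{t,b}$ that define the first and the second site.

| Pair of sites | Offset |
|---|---|
| columns on $(P_1,P_2)$ or $(P_3,P_4)$ | $u-u'$ |
| columns on $(P_2,P_3)$ | $u'-u$ |
| columns on $(P_4,P_1)$ | $u'-u-2\theta$ |
| columns on $(P_1,P_3)$ | $u+u'$ |
| columns on $(P_2,P_4)$ | $-u-u'-2\theta$ |
| probe, column on $P_1$ | $u'-u$ |
| probe, column on $P_2$ or $P_4$ | $-u-u'$ |

Each offset either exceeds $\theta$ in absolute value, or equals $\pm4R(b-b')$ for the two column indices involved. The aligned pairs therefore form one chain for each column $b$,

$$(1,b,1),\ (1,b,2),\ (1,b,3),\ (1,b,4),\ (2,b,1),\ \dots,\ (\tau,b,4),$$

with probe $t$ attached to the site $(t,a_t,1)$. By Lemma 4, each aligned pair has a total coefficient $-A_{ss'}$, where $A_{ss'}\ge2(R-\rho)\ge R$.

For a pair that is not aligned, Lemma 4 makes the coefficient in $T_{ss'}$ zero with one exception. If $s$ is probe $t$ and $s'=(t,b,1)$ with $b\in\mathcal C_t$, the coefficient is $r_t$. Writing $z_t$ for the sign of probe $t$, we obtain

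$$E(z)=-\sum_{\{s,s'\}\text{ aligned}}A_{ss'}z_sz_{s'}+\sum_tr_tz_t\sum_{b\in\mathcal C_t}z_{(t,b,1)}. \tag{12}$$

The second sum is at most $2\rho\nu$ in absolute value. Each aligned pair with unequal signs adds at least $2R>4\rho\nu$ to the first term. Hence every minimizer gives one sign $y_b$ to chain $b$ and to the probes attached to it. For such vectors, the second sum is $U(y)$. Lemma 5 yields

$$\min_zE(z)=-\sum A_{ss'}-\rho\nu-2\,\mathrm{mc}. \tag{13}$$

**Layout for (b).** In $K_{2,\tau+1}$, contract all nodes except one pole. This leaves parallel edges $P_0,\dots,P_\tau$. Give each of them coordinates $[-L,L]$, all in the same direction, so that (11) holds with $\kappa=0$.

Place one column site for each $b$ on $P_0$, with center $\theta+4Rb$. Place probe $t$ on $P_t$, with center $-\theta-4Ra_t$. The separation conditions hold as before.

The offset of probe $t$ and column $b$ is $4R(b-a_t)$. The offset of two probes exceeds $2\theta$ in absolute value. Thus (12) holds with each chain reduced to a single site, and (13) follows again.

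**Conclusion.** Both layouts have total length polynomial in $\nu$. By (8) and (13), knowing OPT to within $C_1/4$ determines $\mathrm{mc}$. All numbers in the instance are polynomially bounded, which proves strong NP-hardness. Finally, $\mathrm{OPT}\le ND$, so an inverse polynomial relative error would already give this accuracy. ∎

## V. Classification Results

The algorithm and the lower bounds leave no topology undecided.

*Theorem 3:* Fix a rational $\eta>0$, and consider ECP with objective (1) and inputs $(G,\mathcal N_h,\lambda,D)$.

1) For a fixed connected graph $H$, the problem on subdivisions of $H$ is polynomial if every block of $H$ is a bundle. Otherwise it is strongly NP-hard.
2) Let $\mathcal G$ be a class of connected graphs closed under subdivision and under taking connected minors. The problem on $\mathcal G$ is polynomial if, for some $\Delta$, all blocks of its members are bundles with at most $\Delta$ paths. Otherwise it is strongly NP-hard.
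3) The problem is polynomial on connected networks with at most $N+1$ links. It is strongly NP-hard on those with $N+2$ links, even with treewidth two and maximum degree three.

*Proof:* Subdivision preserves the property that all blocks are bundles with at most $\Delta$ paths. So 1) follows from Theorems 1 and 2(a).

For 2), Theorem 1 gives the polynomial case. If some block is not a bundle, Theorem 2(a) applies. Otherwise, if the number of paths is unbounded, $\mathcal G$ contains every $K_{2,p}$ and its subdivisions, and Theorem 2(b) applies.

For 3), a connected graph with at most $N+1$ links has at most two independent cycles. Each block is then a bridge, a ring, or a ring with one added path, so Theorem 1 applies with $\Delta=3$. For hardness, let $H$ be the ring on nodes $1,\dots,6$ with chords $\{1,3\}$ and $\{4,6\}$. It is 2-connected and has four nodes of degree three, so it is not a bundle. Its subdivisions have $N+2$ links, treewidth two and maximum degree three. ∎

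## VI. Related Work

Heller et al. [10] introduced controller placement with latency objectives. Zhang et al. [11] included inter-controller delays, and computed tradeoffs by enumeration and by an evolutionary method. The load-dependent model is due to Qin et al. [1], [2], who treat it by linearization and supermodular optimization. To our knowledge, its complexity had not been classified by topology.

The closest problem in location theory is the $p$-median with mutual communication. It is polynomial on trees [12] and for certain sparse interaction patterns [13]. Tamir [14] showed that it is NP-hard even on a triangle. That problem takes arbitrary pairwise interaction weights as input, and the hardness comes from those weights. In (1) all pairs share the same rates, and our reduction encodes its instance in the positions of the hosts.

Other distance problems are known to be hard at small treewidth. Metric dimension, for example, is NP-complete at treewidth two [15]. Unlike ECP, however, it is polynomial on the subdivisions of any fixed graph [16].

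Our algorithm combines the Djoković–Winkler relation [5], [6] with standard dynamic programming [7]. Representing a variable by a strongly coupled chain of signs is a familiar device for Ising models [9]. The contribution of Section IV is to produce such chains, and couplings of both signs, from hop distances and controller loads alone.

## VII. Conclusion & Future Work

For hop-count costs, the mixed integer program of [1] can be replaced by a polynomial algorithm whenever all blocks are bundles with a bounded number of paths. Unless P = NP, this extends to no other fixed topology. The boundary lies between a ring with one bypass path and a ring with two.

The reduction needs load-dependent costs that grow with distance, a restricted host set and a distant cloud. We leave open the classification when $w^{dep}$ is uniform, when every node is a host, or when $D$ is tied to the diameter. It is also open whether the exponent in Theorem 1 can be made independent of $\Delta$, at the price of a factor depending only on $\Delta$.

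## APPENDIX: PROOF OF LEMMA 2

If $e$ and $f$ lie in different blocks, all four distances in (2) split at a common cut node, so $\Theta(e,f)=0$. Shortest paths between nodes of a block stay in that block. It therefore suffices to decompose one block. The decompositions can then be joined through singleton bags at the cut nodes.

Let the paths $P_i$ of the bundle have lengths $2L_i$, and let $a=\min_iL_i$. Give $P_i$ coordinates $[-L_i,L_i]$, with all paths directed from the same pole. Regard the links as closed unit intervals. We first locate the pairs $e\ne f$ with $\Theta(e,f)\neq0$.

1) *Links on different paths.* The distances from a point $u$ to the two poles differ by $2[u]_a$. Let $\psi_i(u)$ be their average. For $u\in P_i$ and $u'\in P_j$, a shortest route passes through a pole, so the distance is

$$\psi_i(u)+\psi_j(u')-\big|[u]_a+[u']_a\big|.$$

Let $I$ and $I'$ be the intervals of $e$ and $f$. If $\Theta(e,f)\ne0$, then $[\cdot]_a$ is constant on neither interval. So $I$ and $-I'$ both meet $[-a,a]$.

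Moreover, $[u]_a+[u']_a$ must take both signs on $I\times I'$. The same is then true of $u+u'$, so $I$ meets $-I'$. Three pairwise intersecting intervals share a point. Hence $e$ and $f$ contain opposite points $u$ and $-u$ with $|u|\le a$.

2) *Links on the same path $P_i$.* For $u\le u'$, the distance is $\min\big(u'-u,\ 2(L_i+a)-(u'-u)\big)$. If $\Theta(e,f)\ne0$, this function is not affine on the product of the two links. Hence the links contain points with $u'-u=L_i+a$, and necessarily $a\le u'\le L_i$.

We now sweep the bundle. At time $t\ge0$, mark on every path $P_i$:

- the point $t$, if $t\le L_i$;
- the point $-t$, if $t\le a$;
- the point $t-L_i-a$, if $a\le t\le L_i$.

In addition, keep the point $-a$ of every path marked at all times. The bag at time $t$ contains the poles and the ends of all links that contain a marked point. It has at most $12\Delta+2$ nodes, and it changes only at multiples of $1/2$. Every link lies in some bag. By 1) and 2), so does every pair of links with $\Theta\ne0$.

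Finally, consider a node that is not in all bags. The union of its two links avoids $-a$, so it lies in $[-L_i,-a)$ or in $(-a,L_i]$. On these intervals, a point $u$ is marked at the single time $u+L_i+a$ or $|u|$, respectively. Both functions are continuous, so the node occurs in consecutive bags. The bags thus form a path decomposition. ∎

## APPENDIX: PROOF OF LEMMA 3

Write $O^*(t)$ for a quantity whose absolute value is at most $t$ times a fixed polynomial in the size of $H$ and the total length of $\Gamma$. These polynomials may depend on $\eta$, but not on $\lambda$ or on the placement. We choose $1/\lambda$ to be a sufficiently large, polynomially bounded integer, and set

$$M=\lambda^{-2},\qquad \omega=\max_sr_sR_s+1.$$

For a finite set $S\subset\Gamma$, let $\Phi_S(x)=\sum_{l\in S}\delta(x,l)$. If $S$ contains all vertices, it cuts the edges into segments, which we call *gaps*.

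**1) The first-order cost.** Let $S_z$ consist of the anchors and the options $p_s$. Define

$$B(z)=\sum_{\text{gaps}}g\,\frac{\Phi_{S_z}(p)+\Phi_{S_z}(p')}{2}=\sum_{m,l\in S_z}W_m\,\delta(m,l).$$

Here a gap has length $g$ and ends $p,p'$, and $W_m$ is half the total length of the gaps at $m$.

We have $W_{p_s}=R_s$. The anchor $o_s\mp R_s$ has weight equal to a constant $\pm\,r_sz_s/2$, and the vertices have constant weights. Thus the terms of $B$ that involve two different signs are exactly those in (7). Consequently,

$$B(z)=\beta_0+\sum_s\beta_sz_s+E(z), \tag{14}$$

where the coefficients are rationals of size $O^*(1)$, computable in polynomial time.

**2) The instance.** Subdivide each link of $H$ that represents an edge of length $g$ into $Mg$ links. Leave the links inside the parts unchanged. Each node now corresponds to a point of $\Gamma$, and

$$h=M\delta+O^*(1),\qquad N=O^*(M).$$

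Let $\xi_s$ be $-\lambda\beta_s/r_s$, rounded to the nearest multiple of $1/M$. Then $\xi_s=O^*(\lambda)$, so we may assume $|\xi_s|<1/2$. The hosts are:

- one node in each part;
- the nodes at the ends of the sites;
- the nodes at the shifted options $o_s\pm r_s+\xi_s$.

Set $D=\lceil\omega M^2/(2\mu)\rceil$.

For a fixed placement, (1) separates over the nodes, as observed in [1, Lemma 1]. A node $n$ assigned to $m$ pays $h(n,m)+\lambda\sum_{l\in S\cup\{c\}}h(m,l)$. If $S\ne\emptyset$, this is at least $\lambda D+D$ at the cloud, and is $\lambda D+O^*(M)$ at any $m\in S$. Hence no node uses the cloud.

The empty placement costs $ND$, while a single controller costs at most $\lambda ND+2\mu D+N^2<ND$. So the empty placement is not optimal.

For $S\neq\emptyset$, let $J(S)$ be the cost under the best assignment. Then

$$J(S)=\lambda ND+2\mu D|S|+\mu\sum_{m,l\in S}h(m,l)+\sum_n\min_{m\in S}\Big(h(n,m)+\lambda\sum_{l\in S}h(m,l)\Big).$$

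After division by $M^2$, the last term is a Riemann sum of mesh $1/M=\lambda^2$, up to an error $O^*(1/M)$. Its integrand is 1-Lipschitz and of size $O^*(1)$. Therefore

$$\frac{J(S)-\lambda ND}{M^2}=\omega|S|+\int_\Gamma\min_{m\in S}\big(\delta(x,m)+\lambda\Phi_S(m)\big)\,dx+O^*(\lambda^2). \tag{15}$$

**3) Optimal placements have the intended form.** Let $\bar S$ be $S$ with the shifts undone. Up to an error $O^*(\lambda)$, the right side of (15) equals

$$\Psi(\bar S)=\omega|\bar S|+\int_\Gamma\delta(x,\bar S)\,dx.$$

Suppose that $\bar S$ is not of the form $S_z$. There are two cases.

*An anchor is missing, or some site has neither option.* Add that anchor, or one of those options. The new point is at distance at least $g_0$ from $\bar S$. On a shortest path from it to $\bar S$, the point at distance $t\le g_0/2$ gains at least $g_0-2t$. By (6), the integral drops by at least $g_0^2/4\ge\omega+1$.

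*All anchors are present, and some site has both options.* Remove one of them. A gap of length $g$ contributes $g^2/4$ to the integral, and the removal merges gaps of lengths $R_s-r_s$ and $2r_s$. So the integral grows by $r_s(R_s-r_s)\le\omega-1$.

In both cases $\Psi$ drops by at least one, which exceeds the errors $O^*(\lambda)$. Hence every optimal placement is a shifted copy of some $S_z$.

**4) The cost of an intended placement.** Let $S$ be the shifted copy of $S_z$. Since $\lambda|S|\le1$, the function $\lambda\Phi_S$ is 1-Lipschitz. A route from a point of a gap to a controller passes through an end of that gap. So the minimum in (15) is attained at one of the two ends.

Consider a gap of length $g$ on whose ends $\lambda\Phi_S$ has the values $\alpha$ and $\alpha'$. Then $|\alpha-\alpha'|\le g$, and the gap contributes

$$\int_0^g\min(t+\alpha,\ g-t+\alpha')\,dt=\frac{g^2}{4}+g\,\frac{\alpha+\alpha'}{2}-\frac{(\alpha-\alpha')^2}{4}. \tag{16}$$

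We sum the three terms over all gaps. The third terms total $O^*(\lambda^2)$. The second terms total $\lambda B(z)+O^*(\lambda^2)$, because every shift is $O^*(\lambda)$.

Among the first terms, only the gaps inside sites depend on $z$. The two gaps of site $s$ have lengths $R_s\pm(r_sz_s+\xi_s)$, and together they give

$$\frac{R_s^2+(r_sz_s+\xi_s)^2}{2}=\frac{R_s^2+r_s^2}{2}-\lambda\beta_sz_s+O^*(\lambda^2).$$

These contributions cancel the linear part of $\lambda B(z)$ in (14). Since $|S_z|$ does not depend on $z$, we conclude that

$$\frac{J(S)-\lambda ND}{M^2}=C+\lambda E(z)+O^*(\lambda^2),$$

where $C$ is independent of $z$ and computable in polynomial time. Take $C_0=\lambda ND+M^2C$ and $C_1=\lambda M^2$. The error in $J(S)$ is $C_1\cdot O^*(\lambda)\le C_1/2$ for every $z$, which proves (8). ∎

## APPENDIX: PROOF OF LEMMA 6

Let $B$ be a block that is not a bundle. It is 2-connected and is not a ring, so it contains a bundle with three paths. Choose an inclusion-maximal bundle $B'\subseteq B$ with at least three paths.

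Since $B'\ne B$ and $B$ is 2-connected, $B$ contains a path $Q$ with distinct ends $a,b$ in $B'$ and with no link or interior node in $B'$. By maximality, $a$ and $b$ are not both poles. We may therefore assume that $a$ is interior to a path $P_1$ of $B'$.

Name the poles $\pi,\pi'$, and choose two further paths $P_2,P_3$, so that one of the following holds:

- $b$ lies on $P_1$, after $a$ in the direction from $\pi$ to $\pi'$, possibly with $b=\pi'$;
- $b$ is interior to $P_2$.

Let $V_0$ consist of the nodes from $b$ to $\pi'$ along that path. Let $V_1$ consist of the interior nodes of $P_1$ and $Q$ that are outside $V_0$. Let $V_2$ consist of $\pi$ and the interior nodes of $P_2$ and $P_3$ that are outside $V_0$.

These sets are nonempty, disjoint and connected. Each of $P_1$ and $Q$ supplies a link between $V_1$ and $V_0$. Each of $P_2$ and $P_3$ supplies a link between $V_2$ and $V_0$. The first link of $P_1$ joins $V_2$ to $V_1$. Since $H$ is connected, its remaining nodes can be added one at a time, each to a set that contains one of its neighbors. ∎
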